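# Two Workers Suffice: Short Proofs of Inner Product Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Koyejo and Gupta (2019) state two theorems showing that Byzantine workers can turn a robust gradient estimate against the true gradient: one for coordinate-wise median and one for Krum. We give short, self-contained proofs for both rules. The median theorem is false as printed, even for i.i.d. gradients, so we give a counterexample and prove a corrected theorem. Its proof looks at only two correct workers per coordinate, uses no bound on order statistics, and computes the inner product exactly. The printed threshold follows under a nearly optimal condition on the kurtosis. We prove the Krum theorem at full strength, and without its restriction to the largest admissible number of Byzantine workers.

## 1 INTRODUCTION

In distributed Stochastic Gradient Descent (SGD), a server combines gradients reported by many workers, some of which may lie. Coordinate-wise median (Yin et al., 2018) and Krum (Blanchard et al., 2017) are designed to keep the combined vector near the true gradient. When the gradient is small, however, a nearby vector can point uphill. Xie et al. (2019) exploit this in their inner product manipulation attacks. They give one theorem for each rule, and we treat both.

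Their argument for the median pushes the output to the smallest correct value. It then estimates the expectation of that value by quoting an inequality for order statistics. This step carries the whole difficulty, and it is invalid: the inequality holds with the standard deviation of the sample, but is applied with that of the distribution.

We avoid the step. The attackers watch two correct workers and repeat the less favorable of their two values. That value has a majority, so it is the median. Its expectation can be read from
$$\min(a,b)=\frac{a+b}{2}-\frac{|a-b|}{2}.$$

This paper makes three contributions:

- We prove an exact formula for this attack on the median (Theorem 1). It implies the bound that the original argument yields once repaired (Corollary 1).
- We show that the printed median theorem cannot be proved at full strength, because it is false (Proposition 1). For i.i.d. gradients and $q\ge2$ Byzantine workers, it holds when the kurtosis is at most $q-3$, and can fail with kurtosis below $q$.
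- We prove the Krum theorem in full, with one two-sided triangle inequality in place of the original analysis of neighbor sets (Theorem 2).

## 2 RELATED WORK

The closest work is Xie et al. (2019), whose arXiv version of March 2019 we follow. We know of no other proof of their two theorems and no earlier correction. The attack on Krum and the comparison of scores are theirs; we only shorten and extend that argument. Sharma et al. (2027) also use the fact that identical attackers add nothing to each other's Krum scores.

Baruch et al. (2019) hide an attack inside the spread of the correct gradients. Karimireddy et al. (2021) show that skewed noise can defeat median-type rules even without attackers. Copying a correct worker is the *mimic* attack of Karimireddy et al. (2022). Our median attack is a variant that chooses between two workers in each coordinate.

For independent copies $a,b$, the quantity $\mathbb E|a-b|$ is Gini's mean difference, and its relation to $\mathbb E\min(a,b)$ is classical. Cerone and Dragomir (2007) bound its empirical version, and Yin et al. (2023) bound it through the first four moments. Our use of Hölder's inequality is the standard fourth moment method (Berger, 1997). We claim no novelty for these moment comparisons, and we prove the ones we use.

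## 3 PRELIMINARIES

### 3.1 STOCHASTIC GRADIENT DESCENT

We study one iteration of synchronous SGD with $m$ workers. Let $g=\nabla F(x)\in\mathbb R^d$ be the true gradient at the current model $x$. The server applies a rule $\mathtt{Aggr}$ to the $m$ reports and steps in the direction opposite to the result. Norms are Euclidean, and collections of reports are multisets.

### 3.2 THREAT MODEL

**Definition 1.** The reports consist of correct gradients $\mathcal V=\{v_1,\dots,v_{m-q}\}$ and Byzantine gradients $\mathcal U=\{u_1,\dots,u_q\}$, where $1\le q<m/2$. The $v_i$ are integrable random vectors with $\mathbb E[v_i]=g$. The $u_i$ may be any measurable functions of $g$ and $\mathcal V$.

We write $v_{ij}$ for coordinate $j$ of $v_i$, and $\bar v$ for the average of $\mathcal V$. The original threat model takes the $v_i$ to be i.i.d. We assume independence only where we say so.

## 4 DEFENSE TECHNIQUES

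### 4.1 COORDINATE-WISE MEDIAN

**Definition 2** (Yin et al., 2018). Coordinate $j$ of $\mathtt{Median}(\mathcal V\cup\mathcal U)$, written $med_j$, is the median of the $j$th coordinates of the $m$ reports.

### 4.2 KRUM

**Definition 3** (Blanchard et al., 2017). Let $m-2q\ge3$. The score $KR(w)$ of a report $w$ is the sum of its squared distances to the $m-q-2$ nearest other reports. $\mathtt{Krum}(\mathcal V\cup\mathcal U)$ is a report of least score.

## 5 ATTACK TECHNIQUES

### 5.1 INNER PRODUCT MANIPULATION

We say that an attack *succeeds* if
$$\langle g,\ \mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]\rangle<0 .$$
No attack succeeds at $g=0$, so $g\ne0$ is understood in the two statements of Xie et al. (2019):

- **Statement M** (their Theorem 1). Let $m-2q=1$, so that $m-q-1=q$. If every $v_{ij}$ has variance at least $\sigma^2$ and $\max_j|g_j|<\sigma/\sqrt q$, then some attack on $\mathtt{Median}$ succeeds.
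- **Statement K** (their Theorem 2). Let $m-2q=3$ and $\epsilon>0$. Suppose that the $v_i$ are distinct, that $\|v_i-\bar v\|\le\|\bar v\|$ for all $i$, and that $\|v_i-v_k\|\ge\beta\ge\epsilon\|\bar v\|$ for all $i\ne k$. If $m-q>2(\epsilon+2)^2/\epsilon^2+2$, then the attack $u_1=\dots=u_q=-\epsilon\bar v$ on $\mathtt{Krum}$ succeeds.

### 5.2 COORDINATE-WISE MEDIAN

We measure the noise in coordinate $j$ by the expected disagreement between two correct workers:
$$\Delta_j=\tfrac12\max_{i\ne k}\ \mathbb E|v_{ij}-v_{kj}|.$$
For i.i.d. gradients, every pair attains the maximum.

**Theorem 1.** *Let $m-2q=1$. There are Byzantine gradients for which*
$$\langle g,\ \mathbb E[\mathtt{Median}(\mathcal V\cup\mathcal U)]\rangle=\sum_{j=1}^d|g_j|\,\big(|g_j|-\Delta_j\big).$$
*In particular, the attack succeeds if $g\ne0$ and $|g_j|<\Delta_j$ for all $j$.*

*Proof.* Fix $j$, and let $a,b$ be the $j$th coordinates of two correct gradients attaining $\Delta_j$. In this coordinate, every Byzantine worker sends $\min(a,b)$ if $g_j\ge0$, and $\max(a,b)$ otherwise. The value sent occurs at least $q+1$ times among the $2q+1$ values, so it is the median. Hence
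$$g_j\,med_j=g_j\,\frac{a+b}{2}-|g_j|\,\frac{|a-b|}{2}.$$
Take expectations and sum over $j$. ∎

This is the whole analysis of the attack. To compare it with Statement M, we express the threshold $\Delta_j$ through other measures of noise.

**Corollary 1.** *Let $m-2q=1$ and $0<\max_j|g_j|<\sigma/\sqrt q$. The attack succeeds if each coordinate $j$ satisfies one of the following conditions.*

*(a) The $v_{ij}$ are independent, $\mathbb E|v_{ij}-g_j|\ge\sigma$, and $q\ge4$.*

*(b) The $v_{ij}$ are i.i.d., with variance $\tau^2\ge\sigma^2$ and kurtosis $\kappa=\mathbb E(v_{ij}-g_j)^4/\tau^4\le q-3$.*

*(c) The sample standard deviation $s_j=\big(\frac1{q+1}\sum_i(v_{ij}-\bar v_j)^2\big)^{1/2}$ satisfies $\mathbb E[s_j]\ge\sigma$.*

*Proof.* By Theorem 1, it suffices to show that $\Delta_j\ge\sigma/\sqrt q$. Put $D=v_{1j}-v_{2j}$.

(a) Jensen's inequality, conditionally on $v_{1j}$, gives $2\Delta_j\ge\mathbb E|D|\ge\mathbb E|v_{1j}-g_j|\ge\sigma$.

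(b) We have $\mathbb ED^2=2\tau^2$ and $\mathbb ED^4=2(\kappa+3)\tau^4$. Hölder's inequality $(\mathbb ED^2)^3\le(\mathbb E|D|)^2\,\mathbb ED^4$ gives $\Delta_j\ge\tau/\sqrt{\kappa+3}$.

(c) Put $d_{ik}=|v_{ij}-v_{kj}|$ and $S=\sum_{i<k}d_{ik}$. For a fixed pair $i<k$, each of the other $q-1$ indices $l$ satisfies $d_{il}+d_{lk}\ge d_{ik}$, so $S\ge q\,d_{ik}$. Multiplying by $d_{ik}$ and summing gives
$$S^2\ge q\sum_{i<k}d_{ik}^2=q(q+1)^2s_j^2 .$$
There are $q(q+1)/2$ pairs, so $q(q+1)\Delta_j\ge\mathbb E[S]\ge\sqrt q\,(q+1)\,\mathbb E[s_j]$. ∎

**Remark 1.** The classical inequality behind the original proof (Hawkins, 1971) is deterministic: $\min_i v_{ij}\le\bar v_j-s_j/\sqrt q$. Taking expectations in it proves part (c), so Theorem 1 contains the repaired original result with the same constant. To reach Statement M, one would need to replace $\mathbb E[s_j]$ by the standard deviation of the distribution. The next example rules this out.

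#### 5.2.1 Toy Example

**Proposition 1.** *For every $q\ge1$, Statement M fails for some bounded i.i.d. scalar gradients with $g\ne0$.*

*Proof.* Let $0<p<1/(q+1)$. Let the $q+1$ correct gradients independently equal $1$ with probability $p$, and $0$ otherwise. Then $g=p$ and $\sigma^2=p(1-p)$. Since $qp<1-p$, we have $g<\sigma/\sqrt q$.

Whatever the attackers send, at least $q+1$ of the $2q+1$ reports are at least $\min_i v_i$, and hence so is the median. Therefore
$$g\cdot\mathbb E[\mathtt{Median}(\mathcal V\cup\mathcal U)]\ \ge\ p\cdot p^{q+1}>0 .\qquad∎$$

These gradients arise from the loss $\frac12(x+z)^2$ at $x=0$, with one Bernoulli sample $z$ per worker.

**Remark 2.** In this example $g/\sigma\to0$ as $p\to0$, so no smaller positive constant in place of $1/\sqrt q$ would save Statement M. The kurtosis is $\frac1{p(1-p)}-3$, which tends to $q-1+1/q$ as $p\to1/(q+1)$. Thus, for $q\ge2$, the bound $q-3$ in Corollary 1(b) cannot be raised to $q$.

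### 5.3 KRUM

The next theorem contains Statement K as the case $m-2q=3$.

**Theorem 2.** *Let $m-2q\ge3$, $\epsilon>0$ and $r=\|\bar v\|$. Suppose that, almost surely,*
$$\|v_i-\bar v\|\le r\quad\text{and}\quad\|v_i-v_k\|\ge\epsilon r\qquad\text{for all }i\ne k.\tag{1}$$
*Suppose also that $(m-q-2)\epsilon^2>(m-2q-1)(\epsilon+2)^2$. If every Byzantine worker sends $u=-\epsilon\bar v$, then $\mathtt{Krum}$ returns $u$ almost surely, and*
$$\langle g,\ \mathbb E[\mathtt{Krum}(\mathcal V\cup\mathcal U)]\rangle=-\epsilon\|g\|^2 .$$

*Proof.* If $r=0$, all reports equal $u=0$, so assume $r>0$. Since $\|\bar v-u\|=(\epsilon+1)r$, the triangle inequality gives
$$\epsilon r\le\|v_i-u\|\le(\epsilon+2)r .$$
Thus each $v_i$ is at least $\epsilon r$ from every other report, while $u$ has $q-1$ neighbors at distance zero. Hence
$$KR(u)\le(m-2q-1)(\epsilon+2)^2r^2<(m-q-2)\epsilon^2r^2\le KR(v_i).$$
So $\mathtt{Krum}$ returns $u$, whose expectation is $-\epsilon g$. ∎

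**Remark 3.** For i.i.d. gradients with $g\ne0$, condition (1), and hence the hypothesis of Statement K, cannot hold with probability one. Indeed, all the $v_i$ fall with positive probability in an arbitrarily small ball around a nonzero point of their support.

Our proof works outcome by outcome, so it still applies in this setting. Suppose that (1) fails with probability at most $\delta$, and that $\|v_i\|\le B$ for all $i$. The output is always within $(1+\epsilon)B$ of $u$, so the inner product is at most $-\epsilon\|g\|^2+\delta(1+\epsilon)B\|g\|$.

#### 5.3.1 Toy Example

Take $m=39$, $q=18$ and $\epsilon=1$. Let $e_0,\dots,e_{21}$ be orthonormal, and consider the outcome $v_i=e_0+e_i-\frac1{21}\sum_{k=1}^{21}e_k$ for $1\le i\le21$. Then $\bar v=e_0$, $\|v_i-\bar v\|^2=20/21$ and $\|v_i-v_k\|^2=2$, so (1) holds. Each correct report scores $38$. The report $u=-e_0$ scores $2(4+20/21)<10$ and is selected.

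## 6 CASE STUDY

We evaluate our bounds at the parameters of the median experiment of Xie et al. (2019): $m=25$, $q=12$, and minibatches of size $50$. We run no new experiments.

### 6.1 MEDIAN

For i.i.d. Gaussian gradients with coordinate variance $\sigma^2$, we have $\Delta_j=\sigma/\sqrt\pi\approx0.56\,\sigma$. The threshold in Statement M is $\sigma/\sqrt{12}\approx0.29\,\sigma$. That threshold tends to zero as the system grows, whereas $\Delta_j$ does not depend on $m$.

For other noise, let $\kappa_0$ be the kurtosis of a coordinate of a single-sample gradient. An average of $50$ independent samples has kurtosis $3+(\kappa_0-3)/50$. By Corollary 1(b), Statement M is therefore valid at these parameters whenever $\kappa_0\le303$ in every coordinate.

### 6.2 DISCUSSION

For the median, the simplification comes from choosing a weaker attack. The original attack reaches the extreme of all $q+1$ correct values, whose expectation must then be estimated by a separate theorem. The extreme of two values has an exact formula and already gives the repaired bound.

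For Krum, the gain is more modest. The original proof distinguishes whether a correct report has Byzantine neighbors and counts the neighbors of each kind. This is unnecessary, because one lower bound covers all of them.

## 7 CONCLUSION

Inner product manipulation follows from a majority vote for coordinate-wise median, and from the triangle inequality for Krum. The Krum theorem of Xie et al. holds in full. Their median theorem needs more than a lower bound on the variance, and the expected disagreement between two correct workers is enough.
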